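\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Br}{\mathrm{Br}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Normalizing Flows Trained with the Information Bottleneck\\ are $\beta/(\beta-1)$-Competitive with the Bayes Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An IB-INN is a generative classifier built from one invertible network and one latent Gaussian per class, trained with an Information Bottleneck loss with trade-off parameter $\beta$.
Because all classes share the network, the model remains misspecified however large the network is.
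We ask how well a minimizer of this loss is guaranteed to classify.
Firstly, we prove that for $\beta>1$ its Brier score is at most $\beta/(\beta-1)$ times that of the Bayes classifier, for any number of classes $K$ and any dimension $d\ge K$.
The bound is stable under approximate minimization, and for $d>K$ it also holds at local minima.
Secondly, we show that this constant is optimal for every $\beta>1$.
The proof rests on a new strong data processing inequality for mutual cross-information, which is false for mutual information.
Thirdly, the worst-case ratio for the classification error is $1+\Theta\big((\beta-1)^{-1}+(\beta-1)^{-1/2}\big)$, while for the log-loss, the score that is actually optimized, it is infinite for every $\beta$.
For $\beta\le1$, which includes maximum likelihood training, all three ratios are infinite: label noise can reduce an optimally trained model to $1\%$ accuracy on a task where $99\%$ is attainable.
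\end{abstract}

\section{Introduction}
The IB-INN of \citet{ardizzone} applies the Information Bottleneck (IB) of \citet{tishby} to a normalizing flow.
An invertible neural network (INN) $g$ maps the input $X$ to $Z=g(X)$, and class $y$ is modeled in latent space by $\mathcal N(\mu_y,\mathbb I)$.
This yields a density $q_X$ for the input and, by Bayes' rule, class probabilities $q(y\mid Z)$.
Network and means minimize
\begin{equation}\label{eq:loss}
\mathcal L=\mathcal L_X-\beta\mathcal L_Y,\qquad \mathcal L_X=-\E\log q_X(X),\qquad \mathcal L_Y=\E\log q(Y\mid Z).
\end{equation}
The case $\beta=1$ is maximum likelihood.
On CIFAR10, the authors report an error of $61.75\%$ at $\beta=1$ and of $10.27\%$ at $\beta=\dim(X)$.

In this work, we ask what a given $\beta$ \emph{guarantees} about the trained classifier.
If the model could represent the data exactly, every $\beta>0$ would recover the Bayes classifier.
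In general it cannot, even if $g$ is arbitrary.
Under the model, the log-likelihood ratio of two classes is normally distributed within each class, and no bijection changes this.
The two terms of Eq.~\ref{eq:loss} therefore compete even with unlimited data and capacity.

To summarize our contributions, we determine the outcome of this competition for the three usual scores of a probabilistic classifier.
Firstly, the worst-case ratio between the Brier score of the trained model and that of the Bayes classifier is exactly $\beta/(\beta-1)$.
The upper bound comes from an explicit direction of negative curvature of the loss, so it also has consequences for local minima and finite networks.
Secondly, we find the ratio for the classification error, up to a universal constant in its excess over one.
Thirdly, we show that no finite ratio holds for the log-loss, nor for any of the three scores when $\beta\le1$.

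\section{Related Work}
\textbf{Information Bottleneck:}
\citet{wu2019} study the smallest $\beta$ at which the IB has a nontrivial solution.
The closest precursor of our upper bound is due to \citet{wu2020}.
Their second variation analysis shows that at an IB optimum, the maximal correlation of $X$ and $Y$ given $Z$ is at most $\beta^{-1/2}$.
This can be rearranged into a factor $\beta/(\beta-1)$ for the squared error of the \emph{exact} decoder $p(Y\mid Z)$.
For an INN that statement is empty, since the exact decoder is already the Bayes classifier, and all error comes from using $q(Y\mid Z)$ in its place.
\citet{erkip} claimed a data processing inequality whose constant is the squared maximal correlation, and \citet{anantharam} disproved it.
Our lower bound uses a case in which such an inequality does hold for cross-information.
Gaussian lower bounds for the IB are studied by \citet{painsky}.

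\noindent\textbf{Generative Classification:}
Generative and discriminative training were compared by \citet{ng} and interpolated by \citet{bouchard}, for parametric models.
Flows with Gaussian mixture latents also appear in \citet{izmailov} and \citet{fetaya}.
The latter attribute poor accuracy to the small share of the label in the joint likelihood, which leaves open what happens at the optimum.
That a shared map cannot alter the statistical relation between the classes is known \citep{theisen,wang}, and so is the fact that likelihood-based inference can classify suboptimally under misspecification \citep{grunwald}.
We know of no published distribution-free bound on the risk of minimizers of Eq.~\ref{eq:loss} as a function of $\beta$.

\noindent\textbf{Calibration:}
\citet{blasiok} show that a predictor is nearly calibrated if no simple post-processing improves a proper loss.
Proposition~\ref{prop:local}(a) carries this idea over to the IB-INN loss, where the likelihood term resists post-processing.
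Our passage from squared error to classification error is a standard comparison argument, as in \citet{bartlett}.

\section{Method}
True distributions are written $p$, modeled ones $q$, and $\varphi$ is the standard normal density.
There are $K$ classes with known probabilities $\pi_y$, and $q(z)=\sum_y\pi_y\varphi(z-\mu_y)$.
The variable $X\in\R^d$ is the input seen by the network, including the Gaussian noise of amplitude $\sigma$ that the IB-INN adds.
A \emph{model} consists of any smooth diffeomorphism $g$ of $\R^d$ and any means $\mu_y$, and we require $d\ge K$.
The Appendix states these conditions as Assumptions~\ref{as:data} and~\ref{as:model} and contains all proofs.

The mutual cross-information of \citet{ardizzone} is $CI=\E\log\big(q(Y\mid Z)/\pi_Y\big)$.
By the change of variables formula, $\mathcal L$ differs by a model-independent constant from
\begin{equation}\label{eq:J}
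\J=D-\beta\,CI,\qquad D=\KL\big(p(Z)\,\|\,q(Z)\big).
\end{equation}
The infimum need not be attained, so we call a model \emph{$\eta$-optimal} if its loss is within $\eta$ of the infimum.

Let $r=p(\cdot\mid X)$ and $\hat r=q(\cdot\mid Z)$ be the true and modeled vectors of class probabilities.
Let $\hat y$ be a maximizer of $\hat r$, and let $e_y$ denote the standard basis vectors.
We consider the Brier score, the classification error and the log-loss,
\[
\Br=\E\|e_Y-\hat r\|^2,\qquad \Err=\Pr(\hat y\ne Y),\qquad \Log=-\E\log\hat r_Y .
\]
A star marks the score of the Bayes classifier $r$.
The \emph{competitive ratio} of a score $\mathrm S$ is
\[
R_{\mathrm S}(\beta)=\sup_{p(X,Y)}\ \lim_{\eta\downarrow0}\ \sup_{\eta\text{-optimal models}}\ \frac{\mathrm S}{\mathrm S^*},
\]
where the outer supremum runs over all data distributions satisfying Assumption~\ref{as:data}.
Our main result is the following.

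\begin{proposition}\label{prop:main}
There is a universal constant $c>0$ such that for all $\beta>1$, with $\kappa=1/(\beta-1)$,
\[
R_\Br(\beta)=\frac{\beta}{\beta-1},\qquad
c\,(\kappa+\sqrt\kappa)\le R_\Err(\beta)-1\le4\kappa+\sqrt{8\kappa},\qquad
R_\Log(\beta)=\infty .
\]
For $0<\beta\le1$, all three ratios are infinite.
\end{proposition}

\subsection{Guarantee for Nearly Optimal Models}
Since $d\ge K$, a rigid motion of the latent space makes the last coordinate of every $\mu_y$ zero.
Write $Z=(U,S)$, where $S$ is this unused coordinate. Then $\hat r$ depends on $U$ alone.
For $a\in\R^K$, the model predicts $a_Y$ by $m=\ip a{\hat r}$, while the best prediction is $v=\ip ar$.

The idea is to put $S$ to work.
We move the mean of class $y$ by $ta_y$ along $S$, and we move each input by $tu(X)$ along $S$.
If $S$ is independent standard normal noise, the loss changes, to second order in $t$, by at most $t^2/2$ times
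\[
\E\big[\beta(u-a_Y)^2-(\beta-1)(u-m)^2\big].
\]
The best displacement overshoots the true prediction: it is $u=m+\beta(v-m)$.
For this choice, the expression equals $\beta\,[\beta\,\E(a_Y-v)^2-(\beta-1)\E(a_Y-m)^2]$, and at an optimum this cannot be negative.
A non-asymptotic version of the argument gives

\begin{proposition}\label{prop:upper}
For $\beta>1$, every $\eta$-optimal model satisfies
\[
\Br\le\frac{\beta}{\beta-1}\Big(\sqrt{\Br^*}+\sqrt{8\eta/\beta}\Big)^2 .
\]
For each $a\in[-1,1]^K$, the same holds with $\E(a_Y-m)^2$ and $\E(a_Y-v)^2$ in place of $\Br$ and $\Br^*$.
\end{proposition}

Neither $K$, $d$ nor $\sigma$ enters the bound.
For a given architecture, $\eta$ includes both approximation and optimization error.
If these grow in proportion to $d$, then the scaling $\beta\propto d$ of \citet{ardizzone} keeps the term $\eta/\beta$ fixed.

\subsection{Guarantee for Local Minima}
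When $u$ depends only on $U$, the displacement can be carried out by one affine coupling block.
Its multiplicative part can cancel the effect of a non-Gaussian $S$, so that nothing needs to be assumed about the quality of the flow.
We call a model of finite loss a \emph{local minimum} if $t=0$ locally minimizes the loss along every curve $(\Phi_t\circ g,\ \mu+t\nu)$.
Here $\nu$ is any direction for the means, and $\Phi_t$ is the flow of any smooth vector field that is bounded together with each of its derivatives.

\begin{proposition}\label{prop:local}
Let $\beta>1$.

(a) Take any model of finite loss, any $a\in\R^K$ and any bounded measurable predictor $h(U)$.
Put $u=m+\beta(h-m)$ and $w=-\frac{\beta-1}2\sum_y\hat r_y(a_y-m)^2$.
Append the coupling block $S\mapsto e^{t^2w(U)}S+tu(U)$, and replace $\mu_y$ by $\mu_y+ta_ye_d$. Then
\[
\frac{d^2\mathcal L}{dt^2}\Big|_{t=0}=\beta\Big[\beta\,\E(a_Y-h)^2-(\beta-1)\,\E(a_Y-m)^2\Big].
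\]

(b) If $d>K$, every local minimum satisfies $\Br\le\frac{\beta}{\beta-1}\Br^*$.
\end{proposition}

By part (a), whenever some $h$ beats the model by more than the factor $\beta/(\beta-1)$, it supplies an explicit descent direction.
Suppose that no such block lowers the loss.
Taking $h=\E[a_Y\mid\hat r]$ and summing over $a=e_1,\dots,e_K$, we obtain the calibration bound
\[
\E\big\|\,\E[e_Y\mid\hat r]-\hat r\,\big\|^2\le\Br/\beta .
\]

\section{Worst-Case Distributions}
In the following, we construct the data on which these guarantees are tight.
Each example is given by a finite-valued variable $T$ and a label distribution $p(Y\mid T)$.
The input is $X=x_T+\sigma N$, with distinct points $x_t\in\R^d$ and independent standard normal $N$.
As $\sigma\to0$, the Bayes scores converge to those of predicting $Y$ from $T$.

\subsection{Label Noise}\label{sec:noise}
Fix an integer $n\ge1$ and $s\in(0,1)$, and set $b=n/s^2$.
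Let $T=(Y_1,\dots,Y_n)$ consist of independent draws from $\pi$.
With probability $s$, the label $Y$ is a uniformly chosen entry of $T$. Otherwise it is a fresh draw from $\pi$.
For $n=1$, this is ordinary label noise.
Given $T$, the Bayes error is at most $1-s/n\le1-1/b$, and the Bayes Brier score is $(1-1/b)(1-\|\pi\|^2)\le1-1/b$.

\begin{proposition}\label{prop:sdpi}
Suppose $b\le n+1$. For every prior $\pi$, all means, and every Markov chain $Y-T-Z$,
\[
b\cdot CI\le I(T,Z)+D .
\]
\end{proposition}

The right side equals $\E\log\big(p(Z\mid T)/q(Z)\big)$, a cross-information between $T$ and $Z$.
The analogous statement $b\,I(Y,Z)\le I(T,Z)$ is false.
Indeed, if $n=1$ and $Z$ reveals $T$, then $I(Y,Z)\ge sH(\pi)-\log2$, which exceeds $s^2H(\pi)$ when the entropy $H(\pi)$ is large.

We now use the classes $0,1,\dots,M$, with $\pi_0=\delta$ and $\pi_y=(1-\delta)/M$ for $y\ne0$.

\begin{proposition}\label{prop:fail}
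Let $0<\beta<b\le n+1$ and $\delta,\varepsilon\in(0,1)$.
For all sufficiently large $M$, all $d\ge M+1$ and all sufficiently small $\sigma$, every $1$-optimal model has
\[
\Err\ge1-\delta-\varepsilon,\qquad \Br\ge1-2\delta-\varepsilon .
\]
\end{proposition}

The mechanism is easiest to describe for $n=1$.
A standard Gaussian in $M$ dimensions already has a coordinate near $\rho=\sqrt{2\log M}$.
The flow can therefore place each class at distance $\rho$ from the origin at almost no cost in likelihood, and for $\beta<b$ it does not pay to go further.
Label noise shrinks the best means to length $s\rho$.
The resulting log-likelihood ratio against class $0$ is about $(2s-s^2)\log M$, which falls short of the prior log-odds $\log M$.
The model thus prefers class $0$ to the correct class, although its means are far apart.
The work in the proof is to show that no other arrangement of the means escapes this.

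For $n=1$ and $s^2\ge1/2$, Propositions~\ref{prop:upper} and~\ref{prop:fail} locate a sharp transition at $\beta=1/s^2$.
Below it, the Brier score can be arbitrarily close to $1$ or larger. Above it, the score stays bounded away from $1$, uniformly in $M$ and $\delta$.

\subsection{Nearly Tied Classes}
For large $\beta$, a different effect determines the classification error.
The likelihood term spreads out the latent codes of inputs that have the same posterior, and this pushes some of them across the decision boundary.
Let $\alpha=\beta^{-1/2}$ and $T,Y\in\{0,1\}$, with
\[
\Pr(T=0)=2\alpha,\qquad \Pr(Y=1\mid T=0)=0,\qquad\Pr(Y=1\mid T=1)=\tfrac12+\alpha .
\]

\begin{proposition}\label{prop:tie}
There is a universal $\beta_0$ such that for $\beta\ge\beta_0$, $d\ge2$ and sufficiently small $\sigma$, every $\alpha$-optimal model has $\Err\ge(1+\alpha/20)\,\Err^*$.
\end{proposition}

\subsection{Short Lists of Candidates}
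Finally, let $K>n$ be prime and let $T=(A,B)$ be uniform on $(\mathbb Z/K)^2$.
Let $Y=A+jB$, with $j$ uniform on $\{1,\dots,n\}$.
The input narrows the label down to at most $n$ candidates, but the trained model does not.

\begin{proposition}\label{prop:log}
Let $\beta>0$, $n\ge(\beta+6)^2$ and $d\ge K$.
Every $1$-optimal model has $\Log\ge\frac12\log K$, whereas $\Log^*\le1+\log n$ for sufficiently small $\sigma$.
\end{proposition}

\section{Conclusions}
We have given the trade-off parameter of the IB-INN an exact meaning.
In the worst case, the trained model has the Brier score of the Bayes classifier times $\beta/(\beta-1)$.
Every $\beta>1$ also gives a finite guarantee for the classification error, while maximum likelihood gives none, and no $\beta$ gives one for the log-loss.
These results concern the population loss with $d\ge K$.
The failure at $\beta\le1$ needs very many classes, so we do not offer it as an explanation of the CIFAR10 figures.
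It does show that more capacity and more data cannot replace a choice of $\beta>1$.

\clearpage
\appendix
\begin{center}{\LARGE\bf -- Appendix --}\end{center}

\section{Proofs and Derivations}
\subsection{Assumptions}
\begin{assumption}\label{as:data}
There are $K\ge2$ classes, each of positive probability, and $d\ge K$.
The input is $X=X_0+\sigma N$, where $X_0\in\R^d$ is bounded, $\sigma>0$, and $N$ is standard normal and independent of $(X_0,Y)$.
\end{assumption}
\begin{assumption}\label{as:model}
The loss is minimized over all smooth diffeomorphisms $g$ of $\R^d$ and all means $\mu_y\in\R^d$.
\end{assumption}

We repeatedly use the Donsker--Varadhan inequality $\E_P\,\xi\le\KL(P\|Q)+\log\E_Q\,e^\xi$.
Applied to $\|z\|^2/4$, it shows that $D<\infty$ implies $\E\|Z\|^2<\infty$.
Applied to $\zeta^2/4$, where $\zeta$ is standard normal under $Q$, and to a multiple of the indicator of an event $E$, it gives
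\begin{equation}\label{eq:dv}
\E_P\,\zeta^2\le4\,\KL(P\|Q)+2,\qquad P(E)\log\frac1{Q(E)}\le\KL(P\|Q)+\log2 .
\end{equation}

\subsection{Randomized Competitors}
Eq.~\ref{eq:J} defines $\J(Z,\mu)\in[-\beta H(Y),\infty]$ for any random vector $Z$, whether or not it comes from a bijection.
To compare a model with such vectors, we use the following result of \citet{brenier}.
\emph{Let $d\ge2$, and let $W$ and $W'$ both be uniform on $(0,1)^d$, with any joint law.
Then there are smooth volume-preserving diffeomorphisms $\Psi_k$ of $(0,1)^d$ such that $(W,\Psi_k(W))$ converges in law to $(W,W')$.}
The next lemma is a routine consequence.

\begin{lemma}\label{lem:random}
For every Markov chain $Y-X-Z$ with $Z\in\R^d$ and all means, $\inf_g\J(g(X),\mu)\le\J(Z,\mu)$.
\end{lemma}
\begin{proof}
We may assume $\J(Z,\mu)<\infty$, so that $\E\|Z\|^2<\infty$.
Adding independent Gaussian noise to $Z$ does not decrease its differential entropy.
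As the noise vanishes, $\E\log q(Z)$ and $CI$ converge, because the integrands are continuous and grow at most quadratically.
We may therefore assume that the law of $Z$, like that of $X$, is a convolution with a Gaussian.

The successive conditional distribution functions of such a law form a smooth diffeomorphism $\R^d\to(0,1)^d$ that carries it to the uniform law \citep{rosenblatt}.
Call these maps $G_X$ and $G_Z$.
Choose $\Psi_k$ for the pair $(G_X(X),G_Z(Z))$, and put $g_k=G_Z^{-1}\circ\Psi_k\circ G_X$.
Then $g_k(X)$ has the law of $Z$, so it has the same $D$.
Moreover, $(X,g_k(X))\to(X,Z)$ in law.
The function $\sum_yp(y\mid x)\log q(y\mid z)$ is continuous and bounded in modulus by a multiple of $1+\|z\|$.
As the law of $g_k(X)$ is fixed, we have uniform integrability, and $CI$ converges.
\end{proof}

\begin{lemma}\label{lem:finite}
Let $X=x_T+\sigma N$ with $T$ finite-valued, and let $\eta>0$.
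For sufficiently small $\sigma$, every $\eta$-optimal model has $\J\le\J_T+2\eta$, where $\J_T$ is the infimum of $\J$ over all means and all Markov chains $Y-T-Z$.
\end{lemma}
\begin{proof}
Fix means and a channel $p(Z\mid T)$ with $\J<\J_T+\eta$.
Feed this channel the index $\hat T$ of the point $x_t$ nearest to $X$.
As $\sigma\to0$, the law of $(\hat T,Y)$ tends to that of $(T,Y)$.
Now $CI$ is linear in this law, and $D$ is a finite convex function of the law of $\hat T$, hence continuous at the fully supported law of $T$.
So $\J<\J_T+\eta$ still holds for small $\sigma$, and Lemma~\ref{lem:random} applies.
\end{proof}

\subsection{Upper Bounds}
Let $Z=(U,S)$, with all means having last coordinate zero.
After $\mu_y$ is replaced by $\mu_y+ta_ye_d$, the modeled law of $U$ is unchanged, and the new model $q_t$ satisfies
\begin{equation}\label{eq:F}
q_t(s\mid U)=\varphi(s)e^{F(s)},\qquad
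\log\frac{q_t(y\mid U,s)}{\hat r_y}=ta_ys-\frac{t^2a_y^2}2-F(s),
\end{equation}
where $F(s)=\log\sum_y\hat r_y\exp(ta_ys-t^2a_y^2/2)$.
We also need an identity that follows by expanding the squares.
If $0\le\lambda<\beta$, $\theta=\beta/(\beta-\lambda)$ and $u=m+\theta(h-m)$, then
\begin{equation}\label{eq:square}
\beta(u-a_Y)^2-\lambda(u-m)^2=\theta\big[\beta(a_Y-h)^2-\lambda(a_Y-m)^2\big].
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Fix $a\in[-1,1]^K$, $t\in(0,1)$ and a bounded function $u(X)$.
Let $S'=tu(X)+N'$, with fresh standard normal $N'$.
We compare the model with $Z'=(U,S')$ and the shifted means.
By the chain rule and convexity of $\KL$, and by Eq.~\ref{eq:F},
\begin{align*}
D'&\le\KL\big(p(U)\|q(U)\big)+\E\,\KL\big(p(S'\mid X)\,\|\,q_t(\cdot\mid U)\big)\le D+\E\big[\tfrac12t^2u^2-F(S')\big],\\
CI'&=CI+\E\big[t^2a_Yu-\tfrac12t^2a_Y^2-F(S')\big].
\end{align*}
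With $c_y=a_y-m$, we can write
\[
F(s)=tms-\tfrac12t^2m^2+\log\sum_y\hat r_y\exp\big(tc_y(s-tm)-\tfrac12t^2c_y^2\big).
\]
We move the expectation over $N'$ inside the logarithm by Jensen's inequality.
Then we apply Hoeffding's lemma, as $c_y$ has mean zero under $\hat r$ and range at most $2$:
\[
\E[F(S')\mid X]\le t^2\big(mu-\tfrac12m^2\big)+\log\sum_y\hat r_ye^{t^2c_y(u-m)}
\le t^2\big(mu-\tfrac12m^2\big)+\tfrac12t^4(u-m)^2 .
\]
In our bound on $\J'-\J$, the term $F(S')$ has the positive coefficient $\beta-1$.
Put $\lambda=(\beta-1)(1-t^2)$.
Lemma~\ref{lem:random} and $\eta$-optimality now give
\[
-\eta\le\J'-\J\le\tfrac12t^2\,\E\big[\beta(u-a_Y)^2-\lambda(u-m)^2\big].
\]
Choose $u$ as in Eq.~\ref{eq:square} with $h=v$.
Since $\theta\ge1$, we obtain $\lambda\,\E(a_Y-m)^2\le\beta W+2\eta/t^2$, where $W=\E(a_Y-v)^2$.
With $\omega=2\eta/\beta$, this reads
\[
\frac{\beta-1}{\beta}\,\E(a_Y-m)^2\le\frac{W+\omega}{1-t^2}+\frac{\omega}{t^2}.
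\]
Averaging over uniform $a\in\{-1,1\}^K$ gives the same inequality with $\Br$ and $\Br^*$ in place of the two squared errors.
The infimum of the right side over $t$ is $(\sqrt{W+\omega}+\sqrt\omega)^2\le(\sqrt W+2\sqrt\omega)^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
(a) First let $u(U)$ and $w(U)$ be arbitrary bounded functions, and put $S_t=e^{t^2w}S+tu$.
The block has log-Jacobian $t^2w$.
By Eq.~\ref{eq:F}, the loss of one sample is, up to terms free of $t$,
\[
\tfrac12S_t^2-t^2w-\beta\big(ta_YS_t-\tfrac12t^2a_Y^2\big)+(\beta-1)F(S_t).
\]
For $|t|\le1$, its first two derivatives are $O(1+S^2)$, so we may differentiate under the expectation.
Let $\varsigma=\sum_y\hat r_y(a_y-m)^2$.
The coefficient of $t^2$ in $F(S_t)$ is $mu-\frac12m^2+\frac12(S^2-1)\varsigma$.
Collecting terms,
\begin{equation}\label{eq:second}
\mathcal L''(0)=\E\Big[\beta(u-a_Y)^2-(\beta-1)(u-m)^2+(S^2-1)\big(2w+(\beta-1)\varsigma\big)\Big].
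\end{equation}
The stated $w$ removes the last term, and Eq.~\ref{eq:square} with $\lambda=\beta-1$ gives the claim.

(b) We now place the means in $\R^{K-1}\times\{0\}$ and write $Z=(U,S)$ with $U\in\R^{K-1}$.
Thus $S$ has at least two coordinates. Let $i\ne j$ be any two of their indices, and let $\chi\in C_c^\infty(\R^d)$.

Firstly, we use the vector field $\chi e_j$ and keep the means fixed.
The first derivative of the loss is $\E[Z_j\chi-\partial_j\chi]$, and it must vanish.
So the smooth positive density of $Z$ satisfies $\partial_jp=-z_jp$ for every such $j$.
It follows that $S$ is standard normal and independent of $U$.

Secondly, we use the field $C\varphi(S)^{-1}(\partial_j\chi\,e_i-\partial_i\chi\,e_j)$ with $C\in\R$, and $\nu_y=a_ye_i$.
The product of this field with the density of $Z$ is divergence-free, so its flow preserves the law of $Z$. It also fixes $U$.
The only term of $\J$ that depends on $C$ is therefore $-\beta t\,\E[a_Y\Phi_t(Z)_i]$.
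Its second derivative at zero is $-2\beta C\,\E[a_Y\,\partial_j\chi/\varphi(S)]$.
The rest of $\J$ has a finite second derivative by Eq.~\ref{eq:second}.
As $C$ is arbitrary, the last expectation vanishes.
Regarding $v$ as a smooth function of $z$, this says $\int v\,p_U\,\partial_j\chi\,dz=0$, where $p_U$ is the density of $U$.
Hence $\partial_jv=0$, and $v$ depends only on $U$.

Thirdly, we use the field $u(U)e_d$ with $u\in C_c^\infty(\R^{K-1})$, and $\nu_y=a_ye_d$.
Eq.~\ref{eq:second} applies to the coordinate $Z_d$ with $w=0$, and its last term has mean zero by the first step.
So $\E[\beta(u-a_Y)^2-(\beta-1)(u-m)^2]\ge0$.
By density, this extends to all square-integrable $u(U)$, in particular to $u=m+\beta(v-m)$.
Eq.~\ref{eq:square} gives $(\beta-1)\E(a_Y-m)^2\le\beta\,\E(a_Y-v)^2$, and we sum over $a=e_1,\dots,e_K$.
\end{proof}

\subsection{Data Processing for Cross-Information}
Define the convex function
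\[
f(z)=\log\frac{q(z)}{\varphi(z)}=\log\sum_y\pi_y\exp\big(\ip{\mu_y}z-\tfrac12\|\mu_y\|^2\big).
\]
With $\tau^2=\E\|\mu_Y\|^2$, we have
\begin{equation}\label{eq:f}
CI=\E\ip{\mu_Y}Z-\tfrac12\tau^2-\E f(Z),\qquad D_0:=\KL\big(p(Z)\,\|\,\varphi\big)=D+\E f(Z).
\end{equation}
Translating $Z$ and the means together changes neither $D$, $CI$ nor $\hat r$.
We may therefore \emph{center} the means, so that $\E\mu_Y=0$.
Jensen's inequality then gives $f\ge-\tau^2/2$.

\begin{lemma}\label{lem:identity}
Let $Y-T-Z$ be a Markov chain with $T$ finite-valued and $D<\infty$, and put $V=\E[\mu_Y\mid T]$.
For every $b\in\R$,
\[
I(T,Z)+D-b\,CI=\Delta+\tfrac b2\big(\tau^2-b\,\E\|V\|^2\big)+(b-1)\E f(Z),
\]
where $\Delta=\E\,\KL\big(p(Z\mid T)\,\|\,\mathcal N(bV,\mathbb I)\big)$.
\end{lemma}
\begin{proof}
We have $I(T,Z)+D_0=\E\,\KL(p(Z\mid T)\|\varphi)=\Delta+b\,\E\ip VZ-\frac12b^2\E\|V\|^2$.
The Markov property gives $\E\ip{\mu_Y}Z=\E\ip VZ$. Now insert Eq.~\ref{eq:f}.
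\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sdpi}]
We may assume that $D<\infty$ and that the means are centered.
Put $\mu_T=\sum_{i=1}^n\mu_{Y_i}$.
Then $V=(s/n)\mu_T$, so $bV=\mu_T/s$ and $b\,\E\|V\|^2=\tau^2$.
Lemma~\ref{lem:identity} becomes
\begin{equation}\label{eq:key}
I(T,Z)+D-b\,CI=\Delta+(b-1)\E f(Z).
\end{equation}
By the Donsker--Varadhan inequality given $T$, the right side is at least $-\E\,\psi(\mu_T/s)$, where
\[
\psi(x)=\log\int\varphi(z-x)\,e^{-(b-1)f(z)}\,dz .
\]
It remains to show that $\E\,\psi(\mu_T/s)\le0$.

Since $b>1$, the function $\psi$ is finite, and the integrand is jointly log-concave in $(x,z)$.
Marginals of log-concave functions are log-concave \citep{prekopa}, so $\psi$ is concave.
Hence $\psi(\mu_T)\ge s\,\psi(\mu_T/s)+(1-s)\psi(0)$.
Also $\psi(0)\ge\E\,\psi(\mu_T/s)$ by Jensen's inequality.
Together, these give $\E\,\psi(\mu_T/s)\le\E\,\psi(\mu_T)$.

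Next, $Q=\sum_{i<j}\ip{\mu_{Y_i}}{\mu_{Y_j}}$ has mean zero, and
\[
e^Q\varphi(z-\mu_T)=\varphi(z)\prod_{i=1}^n\exp\big(\ip{\mu_{Y_i}}z-\tfrac12\|\mu_{Y_i}\|^2\big).
\]
By independence, the expectation of the right side is $\varphi(z)e^{nf(z)}$. Therefore
\[
\E\,\psi(\mu_T)=\E\big[\psi(\mu_T)+Q\big]\le\log\E\,e^{\psi(\mu_T)+Q}=\log\int\varphi\,e^{(n+1-b)f}\le0 .
\]
The last step is Jensen's inequality, using $0\le n+1-b\le1$ and $\int\varphi\,e^f=1$.
\end{proof}

\subsection{Failure under Label Noise}
Put $L=\log M$ and $\rho=\sqrt{2L}$.
Limits are taken as $M\to\infty$, and implied constants depend only on $\beta,n,s,\delta$.
Note that
\[
H(T)/b=s^2(1-\delta)L+O(1).
\]
We split the proof into two lemmas.
The first shows that Proposition~\ref{prop:sdpi} is nearly attained, and the second describes every nearly optimal model.

\begin{lemma}\label{lem:comp}
For $d\ge M+1$, we have $\J_T\le-\beta H(T)/b+O(\sqrt L)$.
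\end{lemma}
\begin{proof}
Let $A=\{Y_1,\dots,Y_n\}\setminus\{0\}$ and $Z=\rho\sum_{y\in A}e_y+N'$, with $N'$ independent and standard normal.
Use the uncentered means $\mu_0=0$ and $\mu_y=s\rho\,e_y$ for $y\ne0$.
For $0\le x\le\rho$, define
\[
G_x=\log\Big(1+\frac1M\sum_{y=1}^Me^{xZ_y-x^2/2}\Big).
\]
Given $A$, the terms with $y\notin A$ contribute a total $W$ of mean at most $1$.
A term with $y\in A$ contributes at most $e^{\rho|N'_y|}$, because $x\rho-x^2/2\le L$.
Thus $G_x\le\log(1+n+W)+\rho\sum_{y\in A}|N'_y|$, and $\E G_x=O(\sqrt L)$.

For a set $B$ of at most $n$ nonzero classes, a union bound gives $\Pr(A=B)\le(n/M)^{|B|}$. Hence
\[
\frac{p(Z)}{\varphi(Z)}\le\sum_{|B|\le n}\ \prod_{y\in B}\frac nM\,e^{\rho Z_y-\rho^2/2}\le n^ne^{nG_\rho},
\]
so $D_0=O(\sqrt L)$.
We also have $\log\delta\le f(Z)\le G_{s\rho}$ and $\Pr(Y\in A)\ge s(1-\delta)$.
Eq.~\ref{eq:f} now yields $D=O(\sqrt L)$ and
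\[
CI\ge(1-\delta)\big(s^2\rho^2-\tfrac12s^2\rho^2\big)-O(\sqrt L)=H(T)/b-O(\sqrt L).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $\beta<b\le n+1$, and take any sequence of means and Markov chains $Y-T-Z$ with $\J\le-\beta H(T)/b+O(\sqrt L)$.
On the event $Y_1\ne0$,
\[
\log\frac{q(Y_1\mid Z)}{q(0\mid Z)}\le-(1-s)^2L+o_P(L),
\]
where $o_P(L)/L\to0$ in probability.
\end{lemma}
\begin{proof}
Center the means.
Proposition~\ref{prop:sdpi} and $I(T,Z)\le H(T)$ give $\J\ge(1-\beta/b)D-\beta H(T)/b$.
Hence $D=O(\sqrt L)$.
From $D\ge0$, we also get $b\,CI\ge H(T)-O(\sqrt L)$.
So the left side of Eq.~\ref{eq:key} is at most $O(\sqrt L)$.
Its right side is $\Delta+(b-1)(D_0-D)$, and $\Delta,D_0\ge0$. We conclude that
\[
\Delta=O(\sqrt L),\qquad D_0=O(\sqrt L).
\]

\emph{No direction carries much of the variance of the means.}
For a unit vector $\omega$, Eq.~\ref{eq:dv} gives $\E\ip\omega Z^2\le4D_0+2$.
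Applied conditionally on $T$, it gives
\begin{equation}\label{eq:resid}
\E\ip\omega{Z-\mu_T/s}^2\le4\Delta+2,
\end{equation}
even if $\omega$ depends on $T$.
For fixed $\omega$, the two bounds imply
\begin{equation}\label{eq:flat}
n\,\E\ip\omega{\mu_Y}^2=\E\ip\omega{\mu_T}^2=O(\sqrt L),
\end{equation}
uniformly in $\omega$.
Choose unit vectors $\omega_y$ with $\mu_y=\|\mu_y\|\,\omega_y$.
Taking $\omega=\omega_0$ shows that $\delta\|\mu_0\|^2=O(\sqrt L)$ and $\E\ip{\mu_0}Z^2=O(L)$. Thus
\begin{equation}\label{eq:zero}
\ip{\mu_0}Z-\tfrac12\|\mu_0\|^2=o_P(L).
\end{equation}

\emph{The mean of class $Y_1$ is too short.}
We decompose
\[
\ip{\omega_{Y_1}}Z=\frac{\|\mu_{Y_1}\|}s+\frac1s\sum_{j\ge2}\ip{\omega_{Y_1}}{\mu_{Y_j}}+\ip{\omega_{Y_1}}{Z-\mu_T/s}.
\]
The last two terms have second moments $O(\sqrt L)$.
For the sum, this follows from Eq.~\ref{eq:flat} and the independence of the $Y_j$, and for the final term it is Eq.~\ref{eq:resid}.
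So $\ip{\omega_{Y_1}}Z=\|\mu_{Y_1}\|/s+o_P(\sqrt L)$.

For fixed $x>1$, the event $\max_y\ip{\omega_y}Z\ge x\rho$ has probability at most $(M+1)M^{-x^2}$ under $\varphi$.
By Eq.~\ref{eq:dv} and $D_0=O(\sqrt L)$, its true probability tends to zero.
It follows that $\|\mu_{Y_1}\|\le s\rho+o_P(\sqrt L)$, and hence
\[
\ip{\mu_{Y_1}}Z-\tfrac12\|\mu_{Y_1}\|^2=\big(\tfrac1s-\tfrac12\big)\|\mu_{Y_1}\|^2+o_P(L)\le(2s-s^2)L+o_P(L).
\]
Subtract Eq.~\ref{eq:zero}, and add $\log(\pi_{Y_1}/\pi_0)=-L+O(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
For each $M$ and $d$, let $\sigma$ be small enough for Lemma~\ref{lem:finite} with $\eta=1$.
It suffices to consider an arbitrary sequence of $1$-optimal models with $M\to\infty$.
Each forms a Markov chain $Y-T-Z$, and by Lemma~\ref{lem:comp} the sequence satisfies the hypothesis of Lemma~\ref{lem:rigid}.
That lemma applies equally to every $Y_i$.
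Therefore $\Pr(\hat y=Y_i)$ and $\E\,\hat r_{Y_i}$ are both at most $\Pr(Y_i=0)+o(1)=\delta+o(1)$.
For a fresh label, which is independent of $Z$, both quantities are at most $\max_y\pi_y$, and this is $\delta$ for large $M$.
So $\Err\ge1-\delta-o(1)$ and $\Br\ge1-2\,\E\,\hat r_Y\ge1-2\delta-o(1)$.
\end{proof}

\subsection{Nearly Tied Classes and Short Lists}
\begin{proof}[Proof of Proposition~\ref{prop:tie}]
Let $\sigma$ be small enough for Lemma~\ref{lem:finite} with $\eta=\alpha$, and take an $\alpha$-optimal model.
Using its means, define probability densities
\[
P_t(z)\propto q(z)\prod_yq(y\mid z)^{\beta\,p(y\mid T=t)},\qquad t\in\{0,1\}.
\]
For these means and any channel from $T$, we have $\J=\E\,\KL(p(Z\mid T)\|P_T)-I(T,Z)+\text{const}$.
Comparison with the channel $P_T$ shows that our model satisfies $\E\,\KL(p(Z\mid T)\|P_T)\le H(T)+2\alpha$.
This bound tends to zero as $\beta\to\infty$.
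By Pinsker's inequality, so does the total variation distance between $p(Z\mid T=1)$ and $P_1$.

Let $\ell=\log\big(q(1\mid z)/q(0\mid z)\big)$. We bound $P_1(\ell<0)$ from below, uniformly in the means.
Since $\pi_1=\frac12-2\alpha^2$, we have $\ell_0:=\log(\pi_1/\pi_0)<0$.
If $\mu_0=\mu_1$, then $\ell=\ell_0<0$ everywhere.
Otherwise, let $A=\|\mu_1-\mu_0\|$.
Under $q$, the density of $\ell$ is proportional to $e^{-(\ell-\ell_0)^2/2A^2}\cosh(\ell/2)$.
Under $P_1$, it is therefore proportional to
\[
e^{\ell_0\ell/A^2}\cdot e^{-\ell^2/2A^2}\cdot e^{\sqrt\beta\,\ell}\cosh(\ell/2)^{1-\beta}.
\]
The first factor is decreasing, so deleting it can only lower the probability of $\ell<0$.
After this deletion, the probability of $\ell<0$ given $|\ell|$ is $1/(1+e^{2\sqrt\beta|\ell|})$, which decreases in $|\ell|$.
Deleting the second factor makes $|\ell|$ stochastically larger, and so lowers the probability again.

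Under the remaining density, $1/(1+e^{-\ell})$ has the Beta distribution with parameters $\frac{\beta-1}2\pm\sqrt\beta$.
As $\beta\to\infty$, this distribution is asymptotically normal, with mean $\frac12+(1+o(1))\alpha$ and standard deviation $(1+o(1))\alpha/2$.
Its mass below $\frac12$ thus tends to $\int_{-\infty}^{-2}\varphi>0.022$.

For $\beta$ above a universal constant, we conclude that $\Pr(\hat y=0\mid T=1)\ge0.02$.
The model's error then exceeds the Bayes error given $T$, which is at most $\frac12$, by at least $0.02\cdot2\alpha(1-2\alpha)$.
The ratio of the two is at least $1+0.07\alpha$ for large $\beta$, and the claim follows for small $\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Center the means.
The candidates $A+jB$ are uniform and pairwise independent, so $\E\|V\|^2=\tau^2/n$.
With $b=\sqrt n$, the right side of Lemma~\ref{lem:identity} is $\Delta+(b-1)\big(\tau^2/2+\E f(Z)\big)\ge0$.
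Hence $\sqrt n\,CI\le2\log K+D$.

Zero means and an independent standard normal $Z$ give $\J=0$.
By Lemma~\ref{lem:random}, a $1$-optimal model therefore has $D\le\beta\,CI+1$.
Combining the two bounds,
\[
CI\le\frac{2\log K+1}{\sqrt n-\beta}\le\tfrac12\log K,\qquad\text{so}\qquad\Log=\log K-CI\ge\tfrac12\log K .
\]
Finally, $\Log^*\to H(Y\mid T)\le\log n$ as $\sigma\to0$.
\end{proof}

\subsection{The Competitive Ratios}
We can now combine the previous results.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{Upper bounds.}
Proposition~\ref{prop:upper} gives $R_\Br\le1+\kappa$.
For the error, let $y^*$ maximize $r$.
Since $\hat r_{\hat y}\ge\hat r_{y^*}$, we have $r_{y^*}-r_{\hat y}\le\sqrt2\,\|r-\hat r\|\,\mathbf 1\{\hat y\ne y^*\}$.
Moreover, $\Pr(\hat y\ne y^*)\le\Err+\Err^*$ and $\E\|r-\hat r\|^2=\Br-\Br^*$.
By the Cauchy--Schwarz inequality,
\[
(\Err-\Err^*)^2\le2\,(\Br-\Br^*)(\Err+\Err^*).
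\]
Also $\Br^*=\E[1-\|r\|^2]\le2\,\Err^*$.
In the limit $\eta\downarrow0$, the quantity $x=\Err/\Err^*-1$ therefore satisfies $x^2\le4\kappa(x+2)$.
This implies $x\le4\kappa+\sqrt{8\kappa}$.

\emph{Lower bounds.}
For $\beta>1$, take $n=\lfloor\beta\rfloor$ and any $b\in(\beta,n+1]$, so that $s=\sqrt{n/b}<1$.
Proposition~\ref{prop:fail} with $\delta,\varepsilon\downarrow0$, together with the Bayes scores from Section~\ref{sec:noise}, shows that $R_\Br$ and $R_\Err$ are at least $b/(b-1)$.
Letting $b\downarrow\beta$, both are at least $1+\kappa$.
For $\beta\ge\beta_0$, Proposition~\ref{prop:tie} adds $R_\Err\ge1+\beta^{-1/2}/20$.
For $1<\beta\le\beta_0$, we have $\sqrt\kappa\le\kappa\sqrt{\beta_0}$.
These bounds give the constant $c$.

For $0<\beta\le1$, take $n=1$ and let $b\downarrow1$ to obtain $R_\Br=R_\Err=\infty$.
Lastly, Proposition~\ref{prop:log} with $n$ fixed and $K\to\infty$ gives $R_\Log=\infty$ for every $\beta>0$.
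\end{proof}

\end{document}
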